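# Where does abstraction end up? A terminal law for linear networks without symmetry, balance or a fast readout

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept is represented abstractly when its direction in representation space is the same in every context. Yang, Saxe and Latham recently computed the abstraction that a linear network reaches at the end of training. Their law assumes that the data and initialization share a two-factor symmetry, that the readout is optimal at every instant, and that the hidden layers are balanced. We prove a terminal law that needs none of these assumptions. For every dataset, depth, width, readout learning rate and initialization, each rescaled hidden kernel converges to a weighted matrix geometric mean of the input kernel and the kernel of the learned outputs. We then show that the learned outputs are the full least-squares fit in the standard cases. These include almost every initialization of a two-layer network, down to the smallest possible width, and orthogonal initialization at any depth. With an optimal readout they also include Gaussian initialization of any scale at any depth, with failure probability exponentially small in the width. Two conclusions of the symmetric theory fail in general: noiseless targets need not give perfect abstraction, and a hidden layer can be less abstract than both the inputs and the targets.

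## 1 Introduction

Linear probes and steering vectors work best when a concept has one direction across contexts, a property formalized by the linear representation hypothesis [1]. Its graded version is the cosine between the concept vectors measured in two contexts. This cosine is called parallelism in neuroscience [2] and *abstraction* by Yang, Saxe and Latham [3].

For a two-layer linear network with a ridge penalty on the readout, the terminal abstraction law of [3] reads

$$\alpha_\infty=\frac{1-\sqrt{\nu_x\nu_y}}{1+\sqrt{\nu_x\nu_y}},\tag{1}$$

where $\nu_x$ and $\nu_y$ are noise-to-signal ratios of the inputs and targets. A similar law holds for deep networks. The derivation diagonalizes all kernels in one fixed basis and solves one scalar equation per mode. Unequal class sizes, correlated concepts, sampling noise or a finite-width random initialization will generally destroy this common basis. We therefore ask: *Is there a terminal law for arbitrary data and initialization? Does it depend on how fast the readout learns? Which consequences of (1) come from symmetry alone?*

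**Key contributions.** Section 3.1 gives the limit of every hidden kernel along every gradient flow trajectory (Theorem 1). The initialization affects this limit only through a projector that records which target modes are learned. Section 3.2 gives conditions under which all modes are learned (Theorems 2 and 3). Section 4 derives the terminal abstraction for general data, recovers (1) and its deep version, and shows how asymmetry changes them.

**Related work.** Three lines of work are closest to ours.

*Abstract representations.* Perfect abstraction has been proved as a training limit in a latent variable model [4] and at global minima of multi-task networks [5]. We take our model and question from [3], which lists the relaxation of its assumptions as future work.

*Linear networks.* The geometric interpolation in our limit is known from a static problem. Aitchison [6] obtained it for maximum a posteriori weights, where every layer is penalized. Related Bayesian results appear in [7] and, for exchangeable inputs, in [8]. The same geometry follows from exact balance of all layers, which unpenalized gradient flow conserves [9]. We show that training reaches it from arbitrary imbalance, with no penalty on any hidden layer. For the unpenalized loss, convergence to a global minimum is known for almost every two-layer initialization [10] and for wide Gaussian networks that stay near initialization [11]. Those trajectories are bounded, whereas ours diverge.

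*Directional convergence.* Ji and Telgarsky [12, 13] showed, for classification losses, that diverging weights make the conserved imbalance negligible, and that tame geometry gives convergence in direction. We use both ideas, the second through a theorem of Grandjean [14] (see [15] for recent developments). The change of measure behind Theorem 3 is the one in Jarzynski's equality [16].

## 2 Problem setting

The inputs $X\in\mathbb R^{d\times N}$ and targets $Y\in\mathbb R^{D_y\times N}$ are arbitrary, with kernels $\Sigma_x=X^\top X$ and $\Sigma_y=Y^\top Y$. The network has hidden weights $W_\ell\in\mathbb R^{D_\ell\times D_{\ell-1}}$ for $1\le\ell\le L$, where $D_0=d$, and a readout $U\in\mathbb R^{D_y\times D_L}$. We write $W_{j:i}=W_j\cdots W_i$, with empty products equal to the identity. The norm $\|\cdot\|$ is the Frobenius norm, $\sigma_j$ is the $j$-th largest singular value, and $A^+$ is the pseudoinverse.

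We use the loss of [3], with $\gamma>0$, and train by gradient flow with readout learning rate $\eta\in(0,\infty]$:

$$\mathcal L=\tfrac12\|UW_{L:1}X-Y\|^2+\tfrac1{2\gamma}\|U\|^2,\qquad \dot W_\ell=-\nabla_{W_\ell}\mathcal L,\qquad \eta^{-1}\dot U=-\nabla_U\mathcal L.\tag{2}$$

Ordinary gradient flow is $\eta=1$. For $\eta=\infty$ we set $\eta^{-1}=0$, so that $U$ is always the optimal ridge readout. We call a solution of (2) a *run*.

The action of $W_1$ orthogonal to the span of the inputs never changes and affects nothing else. We therefore take this span as the input space, so that $\operatorname{rank}X=d$. The least-squares fit and its rank are

$$\hat Y=YX^+X,\qquad r=\operatorname{rank}\hat Y.$$

### 2.1 Abstraction score

The kernel of layer $\ell$ is $Q^{(\ell)}=(W_{\ell:1}X)^\top W_{\ell:1}X$. A difference of class means in that layer has the form $W_{\ell:1}X\xi$ for a fixed $\xi\in\mathbb R^N$. Choose two such vectors $\xi_1,\xi_2$, for example square minus circle among red samples and among blue samples. The abstraction of a kernel $A$ is

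$$\alpha(A)=\frac{\xi_1^\top A\xi_2}{\sqrt{(\xi_1^\top A\xi_1)(\xi_2^\top A\xi_2)}},\qquad\text{and we set}\quad\alpha^{(\ell)}(t)=\alpha(Q^{(\ell)}(t)).$$

The numbers of concepts, contexts and samples per class are unrestricted.

### 2.2 Assumptions that we remove

The terminal laws of [3] concern two binary concepts, shape and color, with four classes of equal size. They assume:

1. **Variable-projected readout:** $\eta=\infty$.
2. **Two-factor symmetry (2FS):** $\Sigma_x$, $\Sigma_y$ and the initial kernel are invariant under within-class permutations and under flipping either concept.
3. **Layerwise balancing:** each mode has the same gain in all hidden layers.

All 2FS kernels commute. They satisfy $\alpha=(1-\nu)/(1+\nu)$, where $\nu$ is the eigenvalue of the shape–color interaction mode divided by that of the shape mode.

## 3 The terminal law

### 3.1 What do the hidden kernels converge to?

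**Theorem 1 (Terminal kernel law).** *Consider any run, with any data, depth, widths, $\gamma>0$, $\eta\in(0,\infty]$ and initialization. There is an orthogonal projector $\Pi$ commuting with $\hat Y\hat Y^\top$ for which the following hold, where $B_\infty=\Pi YX^+$ and $\tau=2(L+1)t/\gamma$.*

*(i) The network learns the map $B_\infty$, in the sense that*

$$\mathcal L(t)\to\tfrac12\|Y-\Pi\hat Y\|^2,\qquad \frac1t\int_0^t\|UW_{L:1}-B_\infty\|^2\to0.$$

*(ii) For each $\ell$, the matrix $\tau^{-1/(2L+2)}W_\ell(t)$ converges, and*

$$\lim_{t\to\infty}\tau^{-\ell/(L+1)}\,Q^{(\ell)}(t)=X^\top\big(B_\infty^\top B_\infty\big)^{\ell/(L+1)}X.\tag{3}$$

The proof is in Appendix A. It replaces diagonalization by the identity

$$\frac{d}{dt}\big(W_LW_L^\top-\eta^{-1}U^\top U\big)=\frac2\gamma\,U^\top U,$$

whose right side is positive semidefinite and does not involve $\eta$.

The initialization, widths and readout rate enter (3) only through $\Pi$. If the nonzero singular values of $\hat Y$ are distinct, at most $2^r$ limits are possible. The projector cannot be omitted, since the all-zero initialization learns nothing.

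### 3.2 When is the whole target learned?

Call a run *complete* if $\Pi\hat Y=\hat Y$, that is, if $B_\infty=YX^+$. This requires every width to be at least $r$.

**Theorem 2 (Complete learning).** *The run is complete in each of the following cases.*

*(a) $L=1$, $D_1\ge r$ and $\eta\in(0,\infty]$, for Lebesgue-almost every initialization.*

*(b) $L=2$, $D_1,D_2\ge r$ and $\eta=\infty$, for Lebesgue-almost every initialization.*

*(c) $L$ and $\eta$ are arbitrary, $W_1(0)$ is injective, $U(0)=0$ if $\eta<\infty$, and the initial hidden layers are either*

- *orthogonal: $W_\ell^\top W_\ell=c_\ell I$ for $2\le\ell\le L$, with arbitrary $c_\ell>0$; or*
- *balanced: $W_{\ell+1}^\top W_{\ell+1}=W_\ell W_\ell^\top$ for $1\le\ell<L$.*

Part (a) covers the two-layer model under the weakest possible width condition. Deep networks with independent Gaussian weights are neither orthogonal nor balanced, and need a separate result.

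**Theorem 3 (Gaussian initialization at any depth and scale).** *Let $\eta=\infty$ and $D_1=\dots=D_L=D$. Draw the hidden weights independently from $\mathcal N(0,\sigma_w^2/D)$, with any $\sigma_w>0$. The run is complete with probability at least $1-Ce^{-cD}$, where $C,c>0$ depend only on $X,Y,L,\gamma,\sigma_w$.*

Both theorems are proved in Appendix B. Apart from Theorem 2(c), the arguments compare volumes. While a target mode remains unlearned, the flow expands volumes of hidden weights much faster than the weights themselves grow. Few initializations can therefore leave a mode unlearned.

## 4 Applications to abstraction

For $0<p<1$, define

$$\Sigma_p=\Sigma_x^{1/2}\big(\Sigma_x^{-1/2}\,\Sigma_y\,\Sigma_x^{-1/2}\big)^p\,\Sigma_x^{1/2},$$

using pseudoinverses if $\Sigma_x$ is singular. For positive definite kernels this is the weighted matrix geometric mean. The results of this section are proved in Appendix C.

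**Corollary 4 (Terminal abstraction law for general data).** *Suppose $\hat Y\xi_1$ and $\hat Y\xi_2$ are nonzero. On every complete run,*

$$\alpha^{(\ell)}_\infty:=\lim_{t\to\infty}\alpha^{(\ell)}(t)=\alpha\big(\Sigma_{\ell/(L+1)}\big).$$

*Moreover, $\alpha^{(\ell)}_\infty=1$ if and only if $\hat Y\xi_1$ is a positive multiple of $\hat Y\xi_2$.*

Under 2FS, $\Sigma_p$ has noise-to-signal ratio $\nu_x^{1-p}\nu_y^p$. Taking $p=1/2$ gives (1), and $p=L/(L+1)$ gives the terminal depth law of [3]. The dynamics solved there fall under Theorem 2(c) once we delete the modes initialized at zero, which stay at zero.

### 4.1 Do noiseless targets give perfect abstraction?

Under 2FS they do, by (1). In general, Corollary 4 shows that the deciding quantity is the fit $\hat Y$.

Take four samples indexed by $(s,c)\in\{\pm1\}^2$, with inputs $(s,\,c+sc)$ and noiseless targets $(s,c)$. Then $YX^+=\operatorname{diag}(1,\tfrac12)$, and the two input shape vectors are $(2,\pm2)$. On complete runs, (3) gives

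$$\alpha^{(\ell)}_\infty=\frac{1-4^{-p}}{1+4^{-p}},\qquad p=\frac{\ell}{L+1}.$$

A two-layer network therefore ends at abstraction $1/3$, although its targets have abstraction $1$.

### 4.2 How does asymmetry between contexts affect abstraction?

A scalar formula survives if we keep the symmetry in shape and drop the symmetry in color. The plane spanned by $\xi_1,\xi_2$ is then still invariant under both kernels, but the concept vectors can have different lengths in the two contexts. Define

$$u_x=\operatorname{arctanh}\alpha(\Sigma_x),\qquad u_y=\operatorname{arctanh}\alpha(\Sigma_y),\qquad \beta=\log\frac{\|X\xi_1\|}{\|X\xi_2\|}-\log\frac{\|Y\xi_1\|}{\|Y\xi_2\|}.$$

**Proposition 5 (Context mismatch lowers abstraction).** *Suppose $\xi_1,\xi_2$ span a plane that is invariant under $\Sigma_x$ and $\Sigma_y$, and that both kernels are positive definite on it. Define $\delta\ge0$ by*

$$\cosh\delta=\cosh u_x\cosh u_y\cosh\beta-\sinh u_x\sinh u_y.$$

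*On every complete run, with $p=\ell/(L+1)$,*

$$\sinh\big(\operatorname{arctanh}\alpha^{(\ell)}_\infty\big)=\frac{\sinh((1-p)\delta)\sinh u_x+\sinh(p\delta)\sinh u_y}{\sinh\delta},\tag{4}$$

*read by continuity at $\delta=0$. For fixed $u_x,u_y>0$, the value $\alpha^{(\ell)}_\infty$ decreases strictly to $0$ as $|\beta|$ increases to $\infty$.*

At $\beta=0$, (4) reduces to the linear interpolation of $\operatorname{arctanh}\alpha$ found in [3]. For positive input and target abstraction, that law is thus the best case in this family.

If $L=1$ and the inputs and targets both have abstraction $\alpha>0$, then (4) becomes

$$\alpha_\infty=\frac{\alpha}{\cosh(\beta/2)}.$$

Any mismatch then makes the hidden layer *less abstract than both the inputs and the targets*.

## 5 Discussion

The terminal law of [3] is the commuting case of a matrix law that holds along every trajectory. An instantaneous readout and balanced layers are not needed for it. Symmetry is not needed either, but it hides two ways of losing abstraction: projection of the targets onto the inputs, and mismatch between contexts.

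**Limitations.** Our results concern the endpoint of training in linear networks. They give neither a convergence rate nor a finite-time solution like that of [3]. Theorem 1 applies to every run, but we determine $\Pi$ only in the cases of Theorems 2 and 3.

**Future work.** We leave open (i) completeness for almost every initialization at every depth, (ii) Theorem 3 with a finite readout rate, and (iii) which modes are selected when some width is below $r$.

# Appendix

## A Derivations and proofs for Section 3.1 (terminal kernels)

### A.1 Preliminaries

Replacing $Y$ by $\hat Y$ shifts $\mathcal L$ by a constant and leaves $YX^+$ unchanged. **In Appendices A and B we therefore assume $Y=\hat Y$.** Put

$$P=W_{L:1},\qquad Z=PX,\qquad B=UP,\qquad R=Y-BX,\qquad E=RX^\top.$$

The rows of $R$ lie in the row space of $X$, so $R=E(X^+)^\top$ and $\|E\|\ge\sigma_d(X)\|R\|$. The flow (2) is

$$\dot W_\ell=W_{L:\ell+1}^\top U^\top E\,W_{\ell-1:1}^\top,\qquad EP^\top=U/\gamma+\eta^{-1}\dot U.\tag{5}$$

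**Gradient structure.** For $\eta<\infty$, the vector $\theta=(W_1,\dots,W_L,U/\sqrt\eta)$ follows the Euclidean gradient flow of a polynomial. For $\eta=\infty$, the vector $\theta=(W_1,\dots,W_L)$ follows the gradient flow of

$$\mathcal L^*=\min_U\mathcal L=\tfrac12\operatorname{Tr}\big[\Sigma_y(I+\gamma Z^\top Z)^{-1}\big],$$

a smooth rational function. In both cases,

$$\int_0^t\|\dot\theta\|^2\le\mathcal L(0),\qquad\|\theta(t)-\theta(0)\|\le\sqrt{t\,\mathcal L(0)}.\tag{6}$$

Runs therefore exist for all $t\ge0$, and the flow map $\Phi_t$ is a diffeomorphism onto its image. Since the loss is nonincreasing, $U$, $R$, $E$ and $B$ are bounded along each run.

We use the following published result.

**Theorem A.1 (Grandjean [14]).** *Let $f:\mathbb R^n\to\mathbb R$ be $C^2$ and semialgebraic. If $\dot\theta=-\nabla f(\theta)$ and $\|\theta(t)\|\to\infty$, then $\theta(t)/\|\theta(t)\|$ converges.*

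**Conserved and monotone quantities.** By (5), $\dot W_\ell W_\ell^\top=W_{\ell+1}^\top\dot W_{\ell+1}$ for $\ell<L$. As in [9], the matrices

$$\Delta_\ell=W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top$$

are therefore constant. For the last layer, $\dot W_LW_L^\top=U^\top(U/\gamma+\eta^{-1}\dot U)$. Hence

$$H:=W_LW_L^\top-\eta^{-1}U^\top U\qquad\text{satisfies}\qquad\dot H=\tfrac2\gamma U^\top U.\tag{7}$$

Let $\lambda=\|W_L\|_{\rm op}^2$. With $C$ depending only on $L$ and a bound for the $\|\Delta_\ell\|_{\rm op}$, we have

$$\|W_\ell\|_{\rm op}^2\le\lambda+C,\qquad\big\|W_{\ell:1}W_{\ell:1}^\top-(W_\ell W_\ell^\top)^\ell\big\|_{\rm op}\le C(1+\lambda)^{\ell-1}.\tag{8}$$

The first bound follows from the definition of $\Delta_\ell$. The second follows by induction on $\ell$, substituting $W_\ell W_\ell^\top=W_{\ell+1}^\top W_{\ell+1}-\Delta_\ell$ into $W_{\ell+1}(W_\ell W_\ell^\top)^\ell W_{\ell+1}^\top$. If all $\Delta_\ell$ vanish, the difference in (8) is zero.

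We say that $A(t)\to A_\infty$ *in mean* if $t^{-1}\int_0^t\|A-A_\infty\|^2\to0$. Products of bounded functions respect this convergence.

### A.2 Proof of Theorem 1

**Step 1: bound the growth of the weights.** Define

$$h(t)=1+\frac2\gamma\int_0^t\|U\|^2.$$

Taking traces in (7) and in the definition of $\Delta_\ell$ gives $\|W_\ell\|^2=h+O(1)$ for every $\ell$. Also $\|\dot H\|\le\operatorname{Tr}\dot H=\dot h$. Since $H=W_LW_L^\top+O(1)$, (8) gives $PP^\top=H^L+O(h^{L-1})$. Thus

$$\frac d{dt}\operatorname{Tr}H^{L+1}=\frac{2(L+1)}\gamma\operatorname{Tr}(UH^LU^\top)=\frac{2(L+1)}\gamma\|B\|^2+O(h^{L-1}\dot h).$$

Integration yields $\operatorname{Tr}H^{L+1}=O(t+h^L)$. On the other hand, $W_LW_L^\top$ is positive semidefinite with trace $h+O(1)$, so $\operatorname{Tr}H^{L+1}\ge ch^{L+1}-Ch^L$ for some $c>0$. Therefore

$$h(t)=O\big(t^{1/(L+1)}\big).\tag{9}$$

In particular, $U\to0$ in mean.

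If $h$ is bounded, the weights are bounded and $\int_0^\infty\|B\|^2<\infty$. The monotone loss then converges to its time average $\frac12\|Y\|^2$, and the theorem holds with $\Pi=0$. From now on assume $h\to\infty$.

**Step 2: pass to a balanced limit.** Since $\|\theta\|^2=Lh+O(1)$, Theorem A.1 gives limits $h^{-1/2}W_\ell\to\bar W_\ell$. Because $\Delta_\ell/h\to0$, they satisfy $\bar W_{\ell+1}^\top\bar W_{\ell+1}=\bar W_\ell\bar W_\ell^\top$. Set

$$K=\bar W_1^\top\bar W_1,\qquad\bar P=\bar W_{L:1},\qquad\bar H=\bar W_L\bar W_L^\top=\lim H/h.$$

Note that $\operatorname{Tr}K=1$. Induction gives $\bar W_\ell\bar W_\ell^\top\bar W_{\ell:1}=\bar W_{\ell:1}K$, and then

$$\bar W_{\ell:1}^\top\bar W_{\ell:1}=K^\ell,\qquad\bar P^\top\bar H\bar P=K^{L+1}.\tag{10}$$

**Step 3: integrate the monotone quantity.** By (7), $\frac2\gamma B^\top B=P^\top\dot HP$. Since $P=h^{L/2}(\bar P+o(1))$ and $\|\dot H\|\le\dot h$,

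$$\frac2\gamma\int_0^tB^\top B=\bar P^\top\Big(\int_0^th^L\dot H\Big)\bar P+o(h^{L+1}).$$

Integration by parts, with $H=h(\bar H+o(1))$, gives

$$\int_0^th^L\dot H=h^LH-H(0)-L\int_0^th^{L-1}\dot h\,H=\frac{h^{L+1}}{L+1}\big(\bar H+o(1)\big).$$

Combining these with (10),

$$\frac1t\int_0^tB^\top B=\frac{h^{L+1}}\tau\big(K^{L+1}+o(1)\big).\tag{11}$$

The factor $h^{L+1}/\tau$ is bounded for large $t$ by (9).

**Step 4: identify the learned map.** Let $\Pi'$ be the orthogonal projector of $\mathbb R^N$ onto the row space of $\bar PX$. By (10), $\ker\bar P=\ker K$, so $KX(I-\Pi')=0$. Then (11) shows that $BX(I-\Pi')\to0$ in mean.

By (5),

$$R(\bar PX)^\top=E\big(\bar P-h^{-L/2}P\big)^\top+h^{-L/2}\big(U/\gamma+\eta^{-1}\dot U\big).$$

The right side tends to $0$ in mean, by (6). Hence $R\Pi'\to0$ in mean, and

$$BX=BX(I-\Pi')+Y\Pi'-R\Pi'\ \to\ F:=Y\Pi'\quad\text{in mean}.$$

The definition of $F$ gives $(Y-F)F^\top=0$. Next, $B^\top E=W_1^\top\dot W_1$ by (5), and $\int_0^t\|W_1^\top\dot W_1\|^2=O(h)=o(t)$. Thus $(BX)^\top R\to0$ in mean, which gives $F^\top(Y-F)=0$.

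Let $\Pi$ project orthogonally onto the column space of $F$. The last identity says that $F=\Pi Y$. The previous one then says that $(I-\Pi)YY^\top\Pi=0$, so $\Pi$ commutes with $YY^\top$. We conclude that $B\to FX^+=B_\infty$ in mean. The monotone loss converges to its time average $\frac12\|Y-\Pi Y\|^2$. This proves (i).

**Step 5: identify the kernels.** The left side of (11) now converges to $B_\infty^\top B_\infty$. Taking traces shows that $h\,\tau^{-1/(L+1)}$ converges to some $\mu\ge0$, with $(\mu K)^{L+1}=B_\infty^\top B_\infty$. Hence $\tau^{-1/(2L+2)}W_\ell\to\sqrt\mu\,\bar W_\ell$. By (10),

$$\tau^{-\ell/(L+1)}W_{\ell:1}^\top W_{\ell:1}\to(\mu K)^\ell=(B_\infty^\top B_\infty)^{\ell/(L+1)}.$$

This proves (ii). ∎

## B Derivations and proofs for Section 3.2 (complete learning)

### B.1 Incomplete runs and volume growth

If $r=0$, every run is complete, so assume $r\ge1$. Since $\Pi$ commutes with $YY^\top$, Theorem 1 shows that every incomplete run satisfies

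$$\operatorname{rank}B_\infty<r,\qquad E\to E_\infty\ne0\ \text{ in mean},\qquad\mathcal L(t)\ge\tfrac12\sigma_r(Y)^2\ \text{ for all }t.\tag{12}$$

Complete runs have $\mathcal L(t)\to0$. The last condition in (12) therefore characterizes the incomplete initializations, which form a closed set.

**Lemma B.1 (Expanding sets are null).** *Let $\mathcal S\subset\mathbb R^n$ be a bounded Borel set. Let $f_t:\mathbb R^n\to\mathbb R^n$ be smooth maps, injective on $\mathcal S$, with $\sup_{\mathcal S}\|f_t\|=O(\sqrt t)$. If $\log|\det Df_t|/\log t\to\infty$ at every point of $\mathcal S$, then $\mathcal S$ has measure zero.*

*Proof.* The area formula gives $\int_{\mathcal S}|\det Df_t|=\operatorname{vol}f_t(\mathcal S)=O(t^{n/2})$. Apply Fatou's lemma to $t^{-n/2}|\det Df_t|$ along integer $t$. ∎

From now on, write $M=ZZ^\top+\gamma^{-1}I$.

**Lemma B.2 (Rate of volume growth).** *Let $\eta=\infty$, $J_t=\det D\Phi_t$ and $w=\max_\ell\|W_\ell\|_{\rm op}$. Then*

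$$\frac d{dt}\log J_t\ \ge\ \tfrac12\|E\|^2\,\|W_{L:2}^\top M^{-1/2}\|^2-2L\|X\|^2w^{2L-2}\|U\|^2.\tag{13}$$

*Proof.* By Liouville's formula, the left side equals $-\operatorname{Tr}\nabla^2\mathcal L^*$. The Hessian of $\mathcal L^*$ is the Schur complement $\mathcal L_{WW}-\mathcal L_{WU}\mathcal L_{UU}^{-1}\mathcal L_{UW}$, where $\mathcal L_{UU}$ acts as right multiplication by $M$.

Perturb the single layer $\ell$ in a direction $a$. Then $Z$ changes linearly, with derivative $Z'=W_{L:\ell+1}\,a\,W_{\ell-1:1}X$. Hence $\mathcal L_{WW}[a,a]=\|UZ'\|^2$ and $\mathcal L_{UW}a=UZ'Z^\top-RZ'^\top$. It follows that

$$-\nabla^2\mathcal L^*[a,a]=\big\|(RZ'^\top-UZ'Z^\top)M^{-1/2}\big\|^2-\|UZ'\|^2\ \ge\ \tfrac12\|RZ'^\top M^{-1/2}\|^2-2\|UZ'\|^2.$$

Here we used $\|x-y\|^2\ge\frac12\|x\|^2-\|y\|^2$ and $\|Z^\top M^{-1/2}\|_{\rm op}\le1$. Sum over the matrix units $a$ of every layer, using $\sum_a\|A_1aA_2\|^2=\|A_1\|^2\|A_2\|^2$. Keeping the positive term only for $\ell=1$ gives (13). ∎

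### B.2 Proof of Theorem 2(b), and of Theorem 2(a) for $\eta=\infty$

For almost every initialization there is $c>0$ with $\sigma_r(W_{L:2}(t))\ge c$ for all $t$. For $L=1$ this matrix is the identity. For $L=2$, the matrix $W_2W_2^\top=H$ is nondecreasing by (7), and its initial rank is at least $r$ almost everywhere.

Consider an incomplete run with this property. At each time, choose a unit vector $z$ in the span of the top $r$ left singular vectors of $W_{L:2}$, such that $y=W_{L:2}^\top z$ is orthogonal to the top $r-1$ left singular vectors of $W_1X$. Then $\|y\|\ge c$ and $\|Z^\top z\|\le\sigma_r(W_1X)\|y\|$. Therefore

$$\|W_{L:2}^\top M^{-1/2}\|^2\ge\frac{\|y\|^2}{z^\top Mz}\ge\frac1{\sigma_r(W_1X)^2+1/(\gamma c^2)}.$$

By (3) and (12), $\sigma_r(W_1X)^2=o(t^{1/(L+1)})$. Also $\int_{t/2}^t\|E\|^2\sim\frac t2\|E_\infty\|^2$. The integral over $[0,t]$ of the positive term in (13), divided by $t^{L/(L+1)}$, thus tends to infinity. The integral of the negative term is $O(h^L)=O(t^{L/(L+1)})$. Hence

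$$t^{-L/(L+1)}\log J_t\to\infty.$$

By (6), Lemma B.1 applies with $f_t=\Phi_t$ to the set of such initializations in any ball. They therefore form a null set. ∎

### B.3 Proof of Theorem 2(a) for $\eta<\infty$

The readout now contracts volume, so we work on slices with a fixed initial readout. Write $W=W_1$ and $n=D_1d$.

**Step 1: reduce to a small readout.** By (5),

$$\gamma^{-1}U^\top UU^\top=\dot WB^\top-\eta^{-1}U^\top\dot UU^\top.$$

Since $U$ and $B$ are bounded, (6) gives $\int_0^\infty\|U\|_{\rm op}^6<\infty$. Also $U$ is uniformly continuous, because $\dot U$ is square integrable. Hence $U(t)\to0$.

Put $\varepsilon=\|U\|^2\|X\|^2$. Let $\mathcal S$ be the closed set of initializations whose run is incomplete and satisfies $\varepsilon(t)\le\eta/(2\gamma)$ for all $t\ge0$. Every incomplete run lies in $\mathcal S$ at some integer time, and preimages of null sets under $\Phi_t$ are null. By Fubini's theorem, it suffices to show that each slice of $\mathcal S$ with fixed $U(0)$ is null in $\mathbb R^n$. Fix such a slice, and let $f_t$ be the map $W(0)\mapsto W(t)$.

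**Step 2: show that $f_t$ is injective on the slice.** The linearized flow for $(a,b)=(\delta W,\delta U)$ is

$$\dot a=b^\top E-U^\top(bZ+UaX)X^\top,\qquad\eta^{-1}\dot b=Ea^\top-bM-UaXZ^\top.\tag{14}$$

The difference of two runs also satisfies (14) exactly, if $U,Z,E$ are replaced by their averages over the two runs and $M$ is formed from the averaged $Z$. This follows from the identity

$$A_1B_1-A_2B_2=(A_1-A_2)\tfrac{B_1+B_2}2+\tfrac{A_1+A_2}2(B_1-B_2).$$

In either case, $q=\|a\|^2-\eta^{-1}\|b\|^2$ satisfies

$$\tfrac12\dot q=\|bM^{1/2}\|^2-\|UaX\|^2.$$

For runs starting in $\mathcal S$, the bound on $\varepsilon$ also holds for the averaged readout. Since $M\succeq\gamma^{-1}I$,

$$\|UaX\|^2\le\varepsilon q+\varepsilon\eta^{-1}\|b\|^2\le\varepsilon q+\tfrac12\|bM^{1/2}\|^2.$$

Thus

$$\dot q\ge\|bM^{1/2}\|^2-2\varepsilon q.\tag{15}$$

If $b(0)=0$ and $a(0)\ne0$, then $q$ stays positive, so $a(t)\ne0$. This proves injectivity.

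**Step 3: bound the Jacobian from below.** Fix a point of the slice, and consider the solutions of the linearized flow with $b(0)=0$. By (15), $Df_t:a(0)\mapsto a(t)$ is invertible. Moreover $b(t)=\Gamma_ta(t)$ for a linear map $\Gamma_t$ of operator norm at most $\sqrt\eta$. Define

$$g(t)=\max_{\|a\|=1}\big\|(\Gamma_ta)M^{1/2}\big\|.$$

Regard $q(t)$ as a quadratic form in $a(0)$, with matrix $\mathsf G_t$. Then $\mathsf G_0=I$ and $0\prec\mathsf G_t\preceq Df_t^\top Df_t$. Let $\mathsf N_t\succeq0$ be the matrix of the form $\|bM^{1/2}\|^2$. Since $q\le\|a\|^2$,

$$\operatorname{Tr}(\mathsf G_t^{-1}\mathsf N_t)\ge\max_{a(0)\ne0}\frac{\|bM^{1/2}\|^2}{q}\ge g^2.$$

Inequality (15) reads $\dot{\mathsf G}_t\succeq\mathsf N_t-2\varepsilon\mathsf G_t$, so $\frac d{dt}\log\det\mathsf G_t\ge g^2-2n\varepsilon$. Using (9),

$$2\log|\det Df_t|\ge\int_0^tg^2-O(\sqrt t).\tag{16}$$

**Step 4: show that an unlearned mode makes $g$ large.** The limit of $t^{-1/4}W$ has rank $\operatorname{rank}B_\infty<r\le D_1$. Choose a fixed unit vector $z$ orthogonal to its range. Then $\kappa^2:=z^\top Mz$ satisfies $\gamma^{-1}\le\kappa^2=o(\sqrt t)$. Choose a unit vector $v$ with $E_\infty v\ne0$, and put $a_0=zv^\top$.

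Differentiating $b=\Gamma_ta$ gives $\dot\Gamma_ta_0=\dot b-\Gamma_t\dot a$, where $\dot a,\dot b$ are given by (14) at $(a,b)=(a_0,\Gamma_ta_0)$. At this point $\|b\|\le\sqrt\gamma\,g$ and $\|bZ\|\le g$, so $\|\dot a\|\le C(g+\|U\|)$. We also have

$$Ea_0^\top z=Ev,\qquad\|bMz\|\le g\kappa,\qquad\|Z^\top z\|\le\kappa.$$

Consequently,

$$\frac d{dt}\big[(\Gamma_ta_0)z\big]=\eta Ev+O\big(\kappa(g+\|U\|)\big).$$

The vector $(\Gamma_ta_0)z$ is bounded, whereas $\int_0^tEv=t(E_\infty v+o(1))$. By Cauchy–Schwarz, there is $c>0$ such that for large $t$,

$$ct^2\le\int_0^t\kappa^2\cdot\int_0^t\big(g^2+\|U\|^2\big).$$

The first factor is $o(t^{3/2})$, and $\int_0^t\|U\|^2=O(\sqrt t)$. Hence $t^{-1/2}\int_0^tg^2\to\infty$. By (16), $t^{-1/2}\log|\det Df_t|\to\infty$. Lemma B.1 and (6) show that the slice meets every ball in a null set. ∎

### B.4 Proof of Theorem 2(c)

By (7) and the condition on $U(0)$,

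$$W_LW_L^\top\succeq H(t)\succeq H(0)=W_L(0)W_L(0)^\top.$$

In the balanced case, all hidden layers have the same nonzero singular values and $PP^\top=(W_LW_L^\top)^L$. Monotonicity of eigenvalues gives $\sigma_d(P(t))\ge\sigma_d(W_1(0))^L>0$.

In the orthogonal case, suppose $W_\ell W_\ell^\top\succeq W_\ell(0)W_\ell(0)^\top$ for some $\ell\ge2$. Each singular value of $W_\ell$ is then at least its initial value, so $W_\ell^\top W_\ell\succeq c_\ell I=W_\ell(0)^\top W_\ell(0)$. Conservation of $\Delta_{\ell-1}$ gives $W_{\ell-1}W_{\ell-1}^\top\succeq W_{\ell-1}(0)W_{\ell-1}(0)^\top$. By downward induction, every layer stays injective, with least singular value at least its initial one.

In both cases $\sigma_d(P)$ is bounded below. By (5), (6) and (9), $EP^\top\to0$ in mean. Hence $E\to0$ in mean, which excludes (12). ∎

### B.5 Proof of Theorem 3

The constants $C,c>0$ below depend only on $X,Y,L,\gamma,\sigma_w$. The constants $C_T$ may also depend on a horizon $T\ge1$. None depends on $D$. By enlarging $C$, we may assume $D\ge d$.

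**Step 1: restrict to typical initializations.** Let $\Omega$ be the event that

$$\max_\ell\|W_\ell(0)\|_{\rm op}\le3\sigma_w,\qquad\|W_{L:2}(0)\|^2\ge(\sigma_w^2/2)^{L-1}D.$$

An $m\times m'$ standard Gaussian matrix has operator norm above $\sqrt m+\sqrt{m'}+x$ with probability at most $2e^{-x^2/2}$ [17, Corollary 5.35]. The squared norm of each column of $W_{L:2}(0)$ is distributed as a product of $L-1$ independent copies of $\sigma_w^2\chi^2_D/D$. Chernoff's bound and a union bound therefore give $\mathbb P(\Omega^c)\le Ce^{-cD}$.

We work on $\Omega$, where the constant in (8) is independent of $D$. Since $\mathcal L^*\le\frac12\|Y\|^2$ everywhere, the quantities $\|U\|$, $\|B\|$, $\|E\|$ and $\int_0^\infty\|\dot\theta\|^2$ are all at most $C$.

**Step 2: bound the readout uniformly in the width.** Here $H=W_LW_L^\top$, and its top eigenvalue $\lambda$ is locally Lipschitz in time. By (7), at almost every time $\dot\lambda=\frac2\gamma\|Ue\|^2$ for a top unit eigenvector $e$. By (8),

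$$\lambda^L\|Ue\|^2\le\operatorname{Tr}(UH^LU^\top)\le\|B\|^2+C(1+\lambda)^{L-1}\|U\|^2\le C(1+\lambda)^{L-1}.$$

Thus $\lambda\dot\lambda\le C$ whenever $\lambda\ge1$, and so $\lambda\le C\sqrt T$ on $[0,T]$. Since $U^\top U=\gamma\dot W_LW_L^\top$ has rank at most $D_y$, we have $\|U\|^2\le\gamma D_y\sqrt\lambda\,\|\dot W_L\|$. Cauchy–Schwarz gives

$$\int_0^T\|U\|^2\le CT^{3/4}.\tag{17}$$

**Step 3: bound the volume growth from below.** On $[0,T]$, (6) gives $\|W_\ell(t)-W_\ell(0)\|\le C_T$. Hence $w\le C_T$ and $\|W_{L:2}(t)-W_{L:2}(0)\|\le C_T$. The matrix $M^{-1}$ equals $\gamma I$ on the orthogonal complement of the column space of $Z$, and this column space has dimension at most $d$. Therefore

$$\|W_{L:2}^\top M^{-1/2}\|^2\ge\gamma\big(\|W_{L:2}\|^2-d\,\|W_{L:2}\|_{\rm op}^2\big)\ge cD-C_T.$$

On an incomplete run, (12) gives $\|R\|^2\ge\sigma_r(Y)^2-\|U\|^2/\gamma$. With (17), this yields $\int_0^T\|E\|^2\ge cT-CT^{3/4}$. Lemma B.2 now gives

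$$\log J_T\ge D\,(cT-CT^{3/4})-C_T.$$

**Step 4: change measure.** Let $\rho$ be the Gaussian density of $\theta(0)$, and put

$$\Lambda=J_T\,\frac{\rho(\theta(T))}{\rho(\theta(0))}.$$

Since $\Phi_T$ is injective, $\mathbb E\Lambda$ is the Gaussian measure of its image. So $\mathbb E\Lambda\le1$. By (7), conservation of the $\Delta_\ell$, and (17),

$$\log\frac{\rho(\theta(T))}{\rho(\theta(0))}=-\frac D{2\sigma_w^2}\cdot\frac{2L}\gamma\int_0^T\|U\|^2\ge-CDT^{3/4}\quad\text{on }\Omega.$$

Every incomplete run in $\Omega$ therefore has $\log\Lambda\ge D(cT-CT^{3/4})-C_T$. Fix $T$, independently of $D$, so that $cT-CT^{3/4}\ge1$. Markov's inequality gives

$$\mathbb P(\text{incomplete})\le\mathbb P(\Omega^c)+e^{C_T-D}\le Ce^{-cD}.\qquad∎$$

## C Derivations and proofs for Section 4 (abstraction)

### C.1 Proof of Corollary 4

Write $X=O\Sigma_x^{1/2}$, where $O$ has orthonormal rows spanning the row space of $X$. Then $X^+=\Sigma_x^{-1/2}O^\top$. On a complete run,

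$$B_\infty^\top B_\infty=O\,\Sigma_x^{-1/2}\Sigma_y\Sigma_x^{-1/2}\,O^\top,\qquad\text{so}\qquad X^\top(B_\infty^\top B_\infty)^pX=\Sigma_p.$$

In particular, $\ker\Sigma_p=\ker(B_\infty X)=\ker\hat Y$, so $\xi_i^\top\Sigma_p\xi_i>0$ for $i=1,2$. The score $\alpha$ is scale invariant and continuous at $\Sigma_p$, and (3) gives the limit.

By the equality case of Cauchy–Schwarz, $\alpha(\Sigma_p)=1$ exactly when $\xi_1-c\,\xi_2\in\ker\Sigma_p=\ker\hat Y$ for some $c>0$. ∎

### C.2 Proof of Proposition 5

On the invariant plane, $\Sigma_p=\Sigma_x(\Sigma_x^{-1}\Sigma_y)^p$. Let $G_x,G_y,G_p$ be the Gram matrices of $\xi_1,\xi_2$ under these three kernels, each rescaled to determinant one. The formula is preserved by congruence, so $G_p=G_x(G_x^{-1}G_y)^p$. Each of the three matrices has the form

$$\begin{pmatrix}e^{\zeta}\cosh u&\sinh u\\ \sinh u&e^{-\zeta}\cosh u\end{pmatrix},$$

where $\tanh u$ is its abstraction and $e^\zeta$ is the ratio of the lengths of its two concept vectors.

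Direct multiplication gives $\frac12\operatorname{Tr}(G_x^{-1}G_y)=\cosh\delta$. The diagonalizable matrix $G_x^{-1}G_y$ therefore has eigenvalues $e^{\pm\delta}$. For $\delta>0$, both satisfy

$$x^p=\frac{\sinh((1-p)\delta)+x\sinh(p\delta)}{\sinh\delta}.$$

It follows that

$$G_p=\frac{\sinh((1-p)\delta)\,G_x+\sinh(p\delta)\,G_y}{\sinh\delta},$$

and the off-diagonal entry is (4). If $\delta=0$, then $G_x=G_y=G_p$.

Finally, $\delta$ increases strictly to infinity with $|\beta|$. For $0<p<1$, the ratio $\sinh(p\delta)/\sinh\delta$ tends to zero. Its logarithmic derivative $p\coth(p\delta)-\coth\delta$ is negative, because $x\coth x$ is strictly increasing for $x>0$. Applying this to both $p$ and $1-p$ proves the last claim. ∎
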